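# The Price of a de Casteljau Algorithm: Smallest Enclosures of Polynomial Curves Evaluated by Convex Combinations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how small the control polytope of an $n^{\text{th}}$-degree polynomial curve in $\mathbb R^n$ can be when the curve must be evaluated from its control points by $L$ rounds of convex combinations, with weights that are polynomials of degree at most $r$. The algorithms of de Casteljau and de Boor have $r=1$ and $L=n$. Let $\rho$ be the smallest possible ratio between the volume of the polytope and that of the convex hull of the curve. For all $rL\ge n$ we prove that $\log\rho=\Lambda+O(n\log(2+\Lambda/n))$, where $\Lambda$ is an explicit function of order $n^3/(r^2L)$. This is asymptotically exact whenever $n^2/(r^2L)\to\infty$. The lower bound allows any number of control points, and the upper bound is attained by a simplex.

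As a consequence, evaluating a minimum-volume (MINVO) basis in this way requires $r^2L\ge n^2/192$. Tordesillas and How asked whether these bases can be generated recursively in the degree. For convex recursions with polynomial weights of bounded degree, the answer is no. We also give a closed-form basis which, for $n=7$ and quadratic weights, yields a simplex $51$ times smaller than the Bézier simplex.

## 1. Introduction

A Bézier curve lies in the convex hull of its control points, and de Casteljau's algorithm shows why: every point of the curve is reached from them by repeated convex combinations. The same construction gives the recurrence that builds the Bernstein basis one degree at a time. B-splines have an analogous algorithm and recurrence.

The simplexes produced by these bases are large. Tordesillas and How [1] therefore introduced the MINVO basis, defined by minimizing the volume of the enclosing simplex. Their simplex for $n=7$ is $902.7$ times smaller than the Bézier simplex. It comes from a nonconvex optimization that is solved separately for each degree, and they ask whether a recursive formula can produce the optimal basis from those of lower degree [1, Section 10].

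Affine weights cannot improve on the Bernstein basis in $n$ rounds. Quadratic weights, however, already generate every polynomial that is nonnegative on an interval through sums and products. It is thus conceivable that a de Casteljau algorithm with quadratic or cubic weights reaches the minimum volume. This paper shows that it cannot in high degree, and determines how close it can get. The contributions are:

- A lower bound on the volume of any control polytope from which the curve is evaluated by $L$ rounds of convex combinations with polynomial weights of degree at most $r$. The number of points and the choice of weights are unrestricted.
- Simplexes that match the logarithm of this bound asymptotically whenever $n^2/(r^2L)\to\infty$. In particular, if $L=n/r\to\infty$, the best logarithmic volume ratio is asymptotically that of the Bézier simplex divided by $r$.
- A proof that no convex recursion with polynomial weights of degree at most $r$ produces a minimum-volume basis of degree $n>192r^2$, even if each step uses all lower degrees.
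- An extension to weights that are slightly negative, for fixed $r$ and at most $n$ rounds.

The question in [1] does not specify a class of formulas. The negative answer given here concerns the classes above. It does not cover, for example, nonlinear formulas for the roots.

## 2. Related work

Herron [2] sought small enclosing simplexes for quadratic and cubic curves. The work [1] formulated the problem for every $n$ and obtained numerical global optimality for $n\le3$. Neither imposes an evaluation algorithm.

Evaluation by convex combinations, or corner cutting, is treated in [4], and its error analysis is surveyed in [5]. The Bernstein basis is known to be optimal in shape preservation [6] and in stability [7]. The case $r=1$ of our problem amounts to degree elevation. For that case we use the eigenvalues of the Bernstein–Durrmeyer operator [8], in the spirit of the condition number estimates of Lyche and Scherer [9]. We know of no earlier volume bound for $r\ge2$.

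The scale $r^2L\approx n^2$ has a counterpart in quantum estimation. There, $L$ experiments of depth $r$ determine an amplitude to accuracy about $1/(r\sqrt L)$ [10, 11]. That trade-off suggested the order of magnitude of our answer, although no result about it is used. Splitting a polynomial into factors of low degree also appears in parallel quantum signal processing [12]. Our main inequality (Lemma 2) is a version, for partitions of unity, of the bound of Duffin and Schaeffer [13] on the growth of real functions of exponential type.

## 3. Preliminaries

### 3.1. Notation and Definitions

Logarithms are natural, and all implied constants are absolute.

| Symbol | Meaning |
|---|---|
| $\mathbb P_d$ | Real polynomials of degree at most $d$ |
| $P$ | Curve $\{\boldsymbol p(t):t\in[-1,1]\}$ of degree $n$ whose affine hull is $\mathbb R^n$ |
| $\boldsymbol V$ | Matrix whose columns are the control points $\boldsymbol v_i$ |
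| $T_k$, $\mathcal L_k$ | Chebyshev and Legendre polynomials, equal to $1$ at $t=1$ |
| $B_i^\ell$ | Bernstein polynomial $\binom\ell i\left(\frac{1+t}2\right)^i\left(\frac{1-t}2\right)^{\ell-i}$ |
| $\boldsymbol c(t)$, $K$ | The curve $(T_1(t),\dots,T_n(t))^T$ and its convex hull |
| $D(\boldsymbol f)$ | Absolute determinant of the Chebyshev coefficients of $f_0,\dots,f_d\in\mathbb P_d$ |

> **Weight system of order $r$:** A finite family in $\mathbb P_r$ whose members are nonnegative on $[-1,1]$ and sum to $1$.
>
> **$(r,L)$-system:** A column vector $\boldsymbol\lambda(t)=\boldsymbol M_L(t)\cdots\boldsymbol M_1(t)$, where every column of every $\boldsymbol M_l$ is a weight system of order $r$. The matrix $\boldsymbol M_1$ has one column, and the other sizes are arbitrary.

Computing $\boldsymbol V\boldsymbol\lambda(t)$ from left to right takes $L$ rounds, each of which replaces the current points by convex combinations of them. The following rules are immediate.

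- **(R1)** An $(r,L)$-system remains one if $r$ or $L$ is increased, or if it is multiplied on the left by a constant column-stochastic matrix. In particular, members may be merged by adding them.
- **(R2)** If $\boldsymbol\alpha$ and $\boldsymbol\beta$ are $(r,L)$-systems, so is the concatenation of $\boldsymbol\alpha/2$ and $\boldsymbol\beta/2$.
- **(R3)** The pairwise products of an $(r,L_1)$-system and an $(r,L_2)$-system form an $(r,L_1+L_2)$-system.
- **(R4)** If $\boldsymbol\beta(t)$ is a $(1,L)$-system, then $\boldsymbol\beta(T_r(t))$ is an $(r,L)$-system.
- **(R5)** Polynomials that sum to $1$ and have nonnegative Bernstein coefficients of degree $\ell$ form a $(1,\ell)$-system.

For $x\in[0,1]$, define
$$
I(x):=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)=\sup_{s\ge0}\,(xs-\log\cosh s).
$$
For $rL\ge n$, define
$$
\Lambda:=\int_0^nL\,I\Big(\frac{k}{rL}\Big)\,dk .
$$
We have $I'=\operatorname{artanh}$ and $I(x)=\sum_{j\ge1}x^{2j}/(2j(2j-1))$. Hence
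$$
\frac{x^2}2\le I(x)\le x^2\log2,\qquad
\frac16\,\frac{n^3}{r^2L}\le\Lambda\le\Big(\log2-\frac12\Big)\frac{n^3}{r^2L}.\tag{1}
$$
The last inequality is an equality when $rL=n$.

### 3.2. Volume of the Convex Hull and a Reference Basis

The formula of Karlin and Shapley [3, Theorem 15.2], in the form of [1, Theorem 1], gives
$$
\operatorname{vol}(K)=\prod_{j=1}^n\frac{4^j}{j\binom{2j}j}.
$$
Since $4^j/(2\sqrt j)\le\binom{2j}j\le4^j/\sqrt j$, it follows that
$$
\frac1{\sqrt{n!}}\le\operatorname{vol}(K)\le\frac{2^n}{\sqrt{n!}}.\tag{2}
$$

We also need a simple basis built from the classical Fejér kernel.

> **Lemma 1:** Let $N\ge1$ and $\theta_j=(2j+1)\pi/(2N)$. The polynomials
> $$\phi^N_j(t)=\frac1N\Big(1+2\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)\cos(k\theta_j)\,T_k(t)\Big),\qquad 0\le j<N,$$
> form a weight system, and $D(\boldsymbol\phi^N)=N^{-N/2}\,2^{(N-1)/2}\,N!/N^N\ge N^{-N/2}e^{-N}$.

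**Proof:** The value $N\phi^N_j(\cos\theta)$ is the average of the Fejér kernel at $\theta-\theta_j$ and $\theta+\theta_j$, so it is nonnegative. The vectors $(\cos k\theta_j)_j$ for $0\le k<N$ are orthogonal. Their squared norms are $N$ for $k=0$ and $N/2$ otherwise. This gives both the sum and the determinant. $\square$

## 4. Problems definition

> **Problem 1:** Given $P$ and positive integers $r,L$, minimize
> $$\frac{\operatorname{vol}(\operatorname{conv}\{\boldsymbol v_i\})}{\operatorname{vol}(\operatorname{conv}(P))}$$
> over all finite lists of control points and all $(r,L)$-systems $\boldsymbol\lambda$ with $\boldsymbol p(t)=\boldsymbol V\boldsymbol\lambda(t)$.

> **Problem 2:** Solve Problem 1 with exactly $n+1$ control points.

We call the objective the *volume ratio*, and denote the two infima by $\rho_n(r,L)$ and $\rho_n^S(r,L)$. Feasibility requires $rL\ge n$. In Problem 1, the blending functions $\lambda_i$ may have degree larger than $n$.

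For $r\ge n$, Problem 2 is the MINVO problem of [1]. We call its exact global minimizers *minimum-volume bases*.

## 5. Equivalent Formulation

Every curve $P$ is an invertible affine image of $\boldsymbol c$. Such maps preserve volume ratios and convex combinations, so we may take $\boldsymbol p=\boldsymbol c$.

In Problem 2, the $\lambda_i$ are the barycentric coordinates of the curve and form a basis of $\mathbb P_n$. The simplex has volume $1/(n!\,D(\boldsymbol\lambda))$. By (2), its volume ratio $\rho(\boldsymbol\lambda)$ satisfies
$$
\log\rho(\boldsymbol\lambda)=-\log D(\boldsymbol\lambda)-\frac{n+1}2\log(n+1)+O(n).\tag{3}
$$
Lemma 1, (2), and the inequality $n!\ge((n+1)/e)^n$ give
$$
\rho(\boldsymbol\phi^{n+1})\le\sqrt{n+1}\;e^{3n/2+1}\le e^{3n}.\tag{4}
$$
Thus a minimum-volume basis has volume ratio at most $e^{3n}$. This crude estimate is all that we need to know about it.

## 6. Results

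### 6.1. The trade-off between order, depth, and volume

> **Theorem 1:** There is an absolute constant $C$ such that, for all positive integers $n,r,L$ with $rL\ge n$,
> $$\Lambda-\frac n2\log\Big(1+\frac\Lambda n\Big)-13n\;\le\;\log\rho_n(r,L)\;\le\;\log\rho^S_n(r,L)\;\le\;\Lambda+Cn\log\Big(2+\frac\Lambda n\Big).$$

**Proof:** See Appendices A and B for the lower bound, and Appendix C for the upper bound. $\square$

By (1), both logarithms are asymptotic to $\Lambda$ when $n^2/(r^2L)\to\infty$. In that range, extra control points give no gain at leading order. The theorem has three regimes:

| Depth | $\log\rho_n(r,L)$ and $\log\rho_n^S(r,L)$ |
|---|---|
| $L=n/r\to\infty$ | $\sim(\log2-\tfrac12)\,n^2/r$ |
| $n/r\ll L\ll n^2/r^2$ | $\sim n^3/(6r^2L)$ |
| $L\ge n^2/r^2$ | $O(n)$ |

The lower bound comes from evaluating the algorithm at complex $t$. The curve grows quickly there, while the total size of the weights grows slowly in each round. The control points must therefore be far apart.

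### 6.2. Recursions for the minimum-volume basis

> **Corollary 1:** If a feasible solution of Problem 1 has volume ratio at most $e^{hn}$, with $h\ge0$, then
> $$r^2L\ge \frac{n^2}{12(h+13)}.$$
> In particular, a minimum-volume basis can be an $(r,L)$-system only if $r^2L\ge n^2/192$.

**Proof:** Theorem 1, (1), and $\log(1+x)\le x$ give
$$
\log\rho_n(r,L)\ge\frac\Lambda2-13n\ge\frac{n^3}{12r^2L}-13n.\tag{5}
$$
This proves the first claim. The second follows from (4). $\square$

Now consider recursions in which each degree may use all the previous ones:
$$
\boldsymbol\lambda^{(0)}=1,\qquad\boldsymbol\lambda^{(q)}(t)=\sum_{p<q}\boldsymbol M_{q,p}(t)\,\boldsymbol\lambda^{(p)}(t).\tag{6}
$$
Call (6) *convex of order $r$* if the following conditions hold:

- All matrix entries lie in $\mathbb P_r$ and are nonnegative on $[-1,1]$.
- All columns of $\boldsymbol M_{q,p}$ have the same sum $s_{q,p}(t)$, and $\sum_ps_{q,p}=1$.

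The Bernstein recurrence, and the Cox–de Boor recurrence on one knot span, are convex of order $1$.

> **Corollary 2:** Suppose that (6) is convex of order $r$ and that $\boldsymbol\lambda^{(n)}$ is a basis of $\mathbb P_n$. Then $\log\rho(\boldsymbol\lambda^{(n)})\ge n^2/(12r^2)-13n$. If $n>192r^2$, it is not a minimum-volume basis.

**Proof:** Put $\pi^{(0)}=1$. For tuples containing one index of each of $\boldsymbol\lambda^{(0)},\dots,\boldsymbol\lambda^{(q)}$, define
$$
\pi^{(q)}_{i_0,\dots,i_q}=\pi^{(q-1)}_{i_0,\dots,i_{q-1}}\sum_{p<q}(\boldsymbol M_{q,p})_{i_q,i_p}.
$$
As $i_q$ varies, the last factor is a weight system of order $r$. Hence $\boldsymbol\pi^{(n)}$ is an $(r,n)$-system.

By induction on $q$, summing $\boldsymbol\pi^{(q)}$ over all indices except $i_p$ gives $\lambda^{(p)}_{i_p}$. By (R1), $\boldsymbol\lambda^{(n)}$ is therefore an $(r,n)$-system. Apply (5) with $L=n$, and compare with (4). $\square$

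### 6.3. A closed-form basis

Near the smallest feasible depth, the leading term of Theorem 1 is attained by running de Casteljau's algorithm in the variable $T_r(t)$. One further round distinguishes the $r$ branches of $T_r$.

> **Theorem 2:** Let $n+1=ra$, and let $\boldsymbol\mu$ be a weight system that is a basis of $\mathbb P_{r-1}$. Then
> $$\lambda_{j,s}(t)=\mu_j(t)\,B_s^{a-1}(T_r(t)),\qquad0\le j<r,\quad0\le s<a,$$
> is an $(r,a)$-system and a basis of $\mathbb P_n$. The matrices of monomial coefficients satisfy
> $$|\det\boldsymbol A|=|\det\boldsymbol A_\mu|^a\,|\det\boldsymbol A_{\rm Be}|^r\,2^{r(r-1)a(a-1)/2},$$
> where $\boldsymbol A_{\rm Be}$ belongs to the Bernstein basis of degree $a-1$. For $\boldsymbol\mu=\boldsymbol\phi^r$,
> $$\log\rho(\boldsymbol\lambda)=\Big(\log2-\frac12\Big)\frac{n^2}r+O(n).$$

**Proof:** See Appendix D. $\square$

The case $r=1$ is the Bernstein basis. For $n=3$ and $r=2$, one choice is $\frac{1\pm t}2\,t^2$ and $\frac{1\pm t}2\,(1-t^2)$.

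The next table takes $\boldsymbol\mu$ to be the MINVO basis of degree $r-1$. Each entry is the volume of the resulting simplex divided by that of the degree-$n$ MINVO simplex reported in [1].

| $n$ | $r=1$ (Bézier) | $r=2$ | $r=(n+1)/2$ |
|---|---|---|---|
| 3 | 2.36 | 1.33 | 1.33 |
| 5 | 22.27 | 3.40 | 2.01 |
| 7 | 902.7 | 17.6 | 3.16 |

## 7. Weights of both signs

The obstruction remains if every round is allowed a small, fixed amount of extrapolation.

> **Theorem 3:** For every $r\ge1$ there are $\kappa_r>1$ and $c_r>0$ with the following property. Suppose that $\boldsymbol p=\boldsymbol V\boldsymbol M_L\cdots\boldsymbol M_1$, with $L\le n$ and all entries of the $\boldsymbol M_l$ in $\mathbb P_r$. Suppose that every column $(u_j)$ of every $\boldsymbol M_l$ satisfies $\sum_ju_j=1$ and $\sum_j|u_j|\le\kappa_r$ on $[-1,1]$. Then the logarithm of the volume ratio is at least
> $$c_rn^2-\frac n2\log n-4n.$$

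**Proof:** See Appendix D. $\square$

## 8. Final Remarks

### 8.1. Rounds of different orders

Suppose that round $l$ has order $r_l\le r$. Convexity gives $\log\cosh(r_l\tau)\le(r_l/r)\log\cosh(r\tau)$. The proof of the lower bound in Theorem 1 then applies with the real number $L=\sum_lr_l/r$.

In particular, if the orders add up to $n$, a minimum-volume basis needs some round of order at least $n/192$.

### 8.2. Curves in low dimension

The effect is already present for a single coordinate. Suppose that $T_n=\sum_iv_i\lambda_i$ for an $(r,L)$-system. Step 2 of Appendix B, with $F(\theta)=e^{\mathrm in\theta}$, gives
$$
\max_iv_i-\min_iv_i\ge e^{L\,I(n/(rL))}.
$$
For $L=n/r$ this is $2^{n/r}$, while the range of $T_n$ has length $2$.

### 8.3. Rational weights

Polynomial weights are essential. Any nonnegative partition of unity can be evaluated by convex combinations with the rational weights $\lambda_i/(\lambda_0+\dots+\lambda_i)$, as is done for Bézier curves in [15].

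## 9. Conclusions and Future Work

This paper determined the volume cost of evaluating a curve by convex combinations with polynomial weights. The result is asymptotically exact on the logarithmic scale when $n^2/(r^2L)\to\infty$. For weights of bounded degree, a number of rounds quadratic in $n$ is necessary and sufficient to come within a factor $e^{O(n)}$ of the minimum volume. Two questions remain open:

- For fixed $r$, can the error terms in Theorem 1 be reduced to $O(n)$?
- When $r^2L\gg n^2$ and many control points are allowed, is $\log\rho_n(r,L)$ still of order $\Lambda$?

## Appendix A. Growth of a weight system in the complex plane

> **Lemma 2:** Let $(u_j)$ be a weight system of order $r$, and let $z=\cos(\theta+\mathrm i\tau)$ with $\theta\in\mathbb R$ and $\tau\ge0$. Then
> $$\sum_j|u_j(z)|\le\cosh(r\tau).$$

Equality holds for the system $(1\pm T_r)/2$.

**Proof:** By the Fejér–Riesz theorem, $u_j(\cos\omega)=|q_j(e^{\mathrm i\omega})|^2$ for real $\omega$, where $q_j$ has degree at most $r$. Let $a_j(\omega)$ and $b_j(\omega)$ be the real and imaginary parts of $e^{-\mathrm ir\omega/2}q_j(e^{\mathrm i\omega})$.

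These functions are linear combinations of $e^{\mathrm is\omega}$ with $s\in\{-r/2,-r/2+1,\dots,r/2\}$. They extend to complex $\omega$, and $u_j(\cos\omega)=a_j^2+b_j^2$ holds identically. Collect all of them in one vector $\boldsymbol f(\omega)$, so that $\boldsymbol f^T\boldsymbol f\equiv1$.

Put $\zeta=\theta+\mathrm i\tau$, and write $\boldsymbol f(\zeta)=\boldsymbol x+\mathrm i\boldsymbol y$ with $\boldsymbol x,\boldsymbol y$ real. The identity $\boldsymbol f^T\boldsymbol f=1$ gives $\boldsymbol x^T\boldsymbol y=0$ and $\|\boldsymbol x\|^2-\|\boldsymbol y\|^2=1$. Thus $\|\boldsymbol x\|=\cosh\sigma$ and $\|\boldsymbol y\|=\sinh\sigma$ for some $\sigma\ge0$, and
$$
\sum_j|u_j(z)|\le\|\boldsymbol x\|^2+\|\boldsymbol y\|^2=\cosh2\sigma.
$$

It remains to show that $2\sigma\le r\tau$. We may assume $\sigma>0$. Define
$$
g(\omega)=\Big(\frac{\boldsymbol x}{\|\boldsymbol x\|}-\mathrm i\frac{\boldsymbol y}{\|\boldsymbol y\|}\Big)^T\boldsymbol f(\omega).
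$$
For real $\omega$, $\boldsymbol f(\omega)$ is a real unit vector. Since $\boldsymbol x\perp\boldsymbol y$, this gives $|g(\omega)|\le1$.

The function $e^{\mathrm ir\omega/2}g(\omega)$ is a polynomial in $e^{\mathrm i\omega}$, so the maximum principle gives $|g(\zeta)|\le e^{r\tau/2}$. On the other hand, $g(\zeta)=\|\boldsymbol x\|+\|\boldsymbol y\|=e^\sigma$. $\square$

## Appendix B. The lower bound in Theorem 1

Let $\boldsymbol c(t)=\sum_i\lambda_i(t)\boldsymbol v_i$, where the $\lambda_i$ are real polynomials with sum $1$. No sign condition is needed yet. Put $Q=\operatorname{conv}\{\boldsymbol v_i\}$ and
$$
H(\tau)=\max_{\theta\in\mathbb R}\sum_i\big|\lambda_i(\cos(\theta+\mathrm i\tau))\big|,\qquad
J(k)=\sup_{\tau\ge0}\big(k\tau-\log H(\tau)\big).
$$

> **Lemma 3:** Partition $\{1,\dots,n\}$ into $m$ nonempty blocks of consecutive integers. Let block $j$ have size $w_j$ and smallest element $k_j$. Then
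> $$\log\frac{\operatorname{vol}(Q)}{\operatorname{vol}(K)}\ge\sum_{j=1}^mw_jJ(k_j)-\frac n2\log m-4n.$$

**Proof:** In Steps 1–3, fix one block $\mathcal K$, of size $w$ and smallest element $k_*$, and fix $\tau\ge0$.

*Step 1: A kernel for the block.* Let $d=\lceil(w+1)/2\rceil$ and $d'=\lfloor(w+1)/2\rfloor$. Define
$$
F(\theta)=\frac{e^{\mathrm ik_*\theta}}{\sqrt{dd'}}\Big(\sum_{s=0}^{d-1}e^{\mathrm is\theta}\Big)\Big(\sum_{s=0}^{d'-1}e^{\mathrm is\theta}\Big)=\sum_{k\in\mathcal K}F_ke^{\mathrm ik\theta}.
$$
By Cauchy–Schwarz, $\frac1{2\pi}\int_0^{2\pi}|F|\le1$. For $1\le s\le w$, the $s^{\text{th}}$ coefficient is
$$
\frac{\min(s,w+1-s)}{\sqrt{dd'}}\ge\frac{2s(w+1-s)}{(w+1)^2}.
$$
Since $w!\ge((w+1)/e)^w$, it follows that $\prod_kF_k\ge2^we^{-2w}$.

*Step 2: Long vectors in $Q-Q$.* For real $\xi$, put
$$
\alpha_i=\frac1{2\pi}\int_0^{2\pi}F(\theta-\xi)\,\lambda_i(\cos(\theta+\mathrm i\tau))\,d\theta.
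$$
Then $\sum_i|\alpha_i|\le H(\tau)$. Also $\sum_i\alpha_i=0$, because $F$ has no constant term. We have
$$
T_k(\cos(\theta+\mathrm i\tau))=\tfrac12\big(e^{\mathrm ik\theta-k\tau}+e^{-\mathrm ik\theta+k\tau}\big).
$$
Writing $\boldsymbol e_k$ for the coordinate vectors, we obtain
$$
\sum_i\alpha_i\boldsymbol v_i=\frac12\sum_{k\in\mathcal K}F_k\,e^{k\tau}e^{-\mathrm ik\xi}\,\boldsymbol e_k.
$$
If real coefficients have sum zero and absolute sum at most $H$, the corresponding combination of the $\boldsymbol v_i$ lies in $\frac H2(Q-Q)$. Therefore $Q-Q$ contains the real and imaginary parts of
$$
\boldsymbol y(\xi)=\frac1{H(\tau)}\sum_{k\in\mathcal K}F_k\,e^{k\tau}e^{-\mathrm ik\xi}\,\boldsymbol e_k.
$$

*Step 3: Their determinant.* Take the $w$ vectors $\boldsymbol y(2\pi s/w)$, $0\le s<w$, restricted to the coordinates in $\mathcal K$. The Fourier matrix has orthogonal rows of norm $\sqrt w$, so their determinant has modulus
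$$
w^{w/2}\prod_{k\in\mathcal K}\frac{F_ke^{k\tau}}{H(\tau)}.
$$
Expand each column into its real and imaginary parts. One of the $2^w$ resulting real determinants has at least $2^{-w}$ times this modulus. Thus $Q-Q$ contains $w$ vectors supported on $\mathcal K$ whose absolute determinant is at least
$$
w^{w/2}e^{-2w}\exp\big(w(k_*\tau-\log H(\tau))\big).
$$

*Step 4: The volume.* Apply this to every block, optimizing $\tau$ separately. The symmetric convex set $Q-Q$ contains the cross-polytope spanned by the resulting $n$ vectors. Since $\sum_jw_j\log w_j\ge n\log(n/m)$,
$$
\operatorname{vol}(Q-Q)\ge\frac{2^n}{n!}\Big(\frac nm\Big)^{n/2}e^{-2n}\exp\Big(\sum_jw_jJ(k_j)\Big).
$$
The Rogers–Shephard inequality [14] states that $\operatorname{vol}(Q-Q)\le\binom{2n}n\operatorname{vol}(Q)$, and $\binom{2n}{n}\le4^n$. Together with (2) and $n!\le n^n$, this gives
$$
\frac{\operatorname{vol}(Q)}{\operatorname{vol}(K)}\ge(4e^2)^{-n}\,m^{-n/2}\exp\Big(\sum_jw_jJ(k_j)\Big).
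$$
Finally, $4e^2<e^4$. $\square$

Now let $\boldsymbol\lambda$ be an $(r,L)$-system. The maximum absolute column sum is a submultiplicative matrix norm, so Lemma 2 gives $H(\tau)\le\cosh^L(r\tau)$. Hence
$$
J(k)\ge G(k):=L\,I\Big(\frac k{rL}\Big).
$$

Take $m=\lceil\Lambda/n\rceil$, which is at most $n$ by (1). Choose blocks of size at most $\lceil n/m\rceil\le2n/m$. The function $G$ is increasing, so $\Lambda\le\sum_{k=1}^nG(k)$. Replacing $G(k)$ by its smallest value in each block loses at most $(2n/m)G(n)$ in total.

By (1), $G(n)\le6(\log2)\Lambda/n$. Therefore
$$
\sum_jw_jJ(k_j)\ge\Lambda-\frac{9\Lambda}m\ge\Lambda-9n.
$$
Lemma 3 and $m\le1+\Lambda/n$ give the lower bound. $\square$

## Appendix C. The upper bound in Theorem 1

If $r\ge n$, use $\boldsymbol\phi^{n+1}$ and (4). Otherwise $L\ge2$, and we write
$$
n=ra+b,\qquad0\le b<r,\qquad1\le a\le L.
$$
We may assume $L\le4a^2$. Indeed, $n<2ra$, so the depth $4a^2$ is feasible and has $\Lambda=O(n)$ by (1). The result for that depth then covers all larger depths by (R1).

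Put $\Gamma(y)=L\,I(y/L)$ and $E=\log(2+a^2/L)$. By (1),
$$
r\int_0^a\Gamma\le\Lambda,\qquad\Gamma(a)\le a,\qquad E=O\big(\log(2+\Lambda/n)\big).\tag{7}
$$

**Step 1: One polynomial of each degree.** Let $\ell\in\{L-1,L\}$ and $1\le k\le\ell$. Write $\langle f,g\rangle=\frac12\int_{-1}^1fg$. Derriennic [8] proved that
$$
(\ell+1)\sum_{i=0}^\ell\langle\mathcal L_k,B_i^\ell\rangle B_i^\ell=\eta_k\mathcal L_k,\qquad
\eta_k=\prod_{j=1}^k\frac{\ell+1-j}{\ell+1+j}.
$$
The Bernstein coefficients of $\mathcal L_k$ are thus $y_i=(\ell+1)\langle\mathcal L_k,B_i^\ell\rangle/\eta_k$. Consequently,
$$
\sum_iy_i^2=\frac{\ell+1}{\eta_k}\langle\mathcal L_k,\mathcal L_k\rangle\le\frac{\ell+1}{\eta_k}=:h_k^2.
$$
Moreover,
$$
\log h_k=\frac12\log(\ell+1)+\sum_{j=1}^k\operatorname{artanh}\frac j{\ell+1}.
$$
The term $j=k$ is at most $\frac12\log(2\ell+1)$. The other terms of the sum add up to at most $\int_0^k\operatorname{artanh}(y/L)\,dy=\Gamma(k)$. Hence $h_k\le(2L+2)e^{\Gamma(k)}$.

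Define $g_k=\frac12(1+\mathcal L_k/h_k)$. Its Bernstein coefficients of degree $\ell$ lie in $[0,1]$. The coefficient of $T_k$ in $\mathcal L_k$ is $2\binom{2k}k4^{-k}\ge1/\sqrt k$. So the coefficient $\gamma_k$ of $T_k$ in $g_k$ satisfies
$$
\gamma_k\ge(2L+2)^{-2}e^{-\Gamma(k)}.\tag{8}
$$

**Step 2: A basis with affine weights.** We construct a $(1,L-1)$-system $\boldsymbol\beta=(\beta_0,\dots,\beta_{a-1})$ in $\mathbb P_{a-1}$ such that
$$
-\log D(\boldsymbol\beta)\le\frac a2\log a+\int_0^a\Gamma+O(aE).\tag{9}
$$
Put $\ell=L-1$. In both cases below, (R5) shows that $\boldsymbol\beta$ is a $(1,\ell)$-system.

*Case $L\le2a^{3/2}$.* Let $\beta_k=g_k/a$ for $1\le k<a$, and let $\beta_0=1-\sum_{k\ge1}\beta_k$. Adding all the other rows to the row of $\beta_0$ makes the coefficient matrix triangular. By (8),
$$
-\log D(\boldsymbol\beta)\le\sum_{k=1}^{a-1}\Gamma(k)+O(a\log2a).
$$
The sum is at most $\int_0^a\Gamma$. Since $a^2/L\ge\sqrt a/2$, we also have $\log2a=O(E)$. This proves (9).

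*Case $L>2a^{3/2}$.* Apply the Bernstein operator to the basis of Lemma 1:
$$
\beta_s=\sum_{i=0}^\ell\phi^a_s\Big(-1+\frac{2i}\ell\Big)B_i^\ell,\qquad0\le s<a.
$$
This operator maps $t^k$ to $t^k\prod_{j=0}^{k-1}(1-j/\ell)$ plus terms of lower degree. Therefore
$$
D(\boldsymbol\beta)=D(\boldsymbol\phi^a)\prod_{0\le j<k<a}\Big(1-\frac j\ell\Big).
$$
Here $j/\ell\le(j+1)/L\le1/2$. Using $-\log(1-x)\le x+x^2$ on $[0,1/2]$, the negative logarithm of the product is at most
$$
\frac{a^3}{6L}+\frac{a^4}{L^2}\le\int_0^a\Gamma+a.
$$
Lemma 1 now gives (9).

**Step 3: Composition with $T_r$.** Construct $g_a$ with $\ell=L$ if $b=0$, and with $\ell=L-1$ if $b\ge1$. The second choice is allowed because $rL\ge n>ra$ implies $a\le L-1$. Define
$$
\begin{aligned}
f_{j,s}&=\tfrac12\,\phi^r_j(t)\,\beta_s(T_r(t)),&&0\le j<r,\quad0\le s<a,\\
f'_j&=\tfrac12\,\phi^{b+1}_j(t)\,g_a(T_r(t)),&&0\le j\le b,\\
f_*&=\tfrac12\big(1-g_a(T_r(t))\big).
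\end{aligned}
$$
These $n+2$ polynomials lie in $\mathbb P_n$, and they form an $(r,L)$-system by (R1)–(R5). When $b=0$, the factor $\phi^1_0=1$ needs no round.

Merge $f_*$ into $f_{0,0}$, and call the resulting system $\boldsymbol\lambda$. Since $\sum f_{j,s}=1/2$, we have $f_*=\sum f_{j,s}-\sum f'_j$. The merge therefore doubles the determinant of the family $(f_{j,s},f'_j)$.

To compute that determinant, use the products
$$
T_j(t)\,T_s(T_r(t))=T_j(t)\,T_{rs}(t),\qquad0\le j<r,\quad j+rs\le n.\tag{10}
$$
Their degrees are $0,\dots,n$, and each has top Chebyshev coefficient $1$ or $1/2$. So $D$ equals the absolute determinant in the basis (10) times a factor in $[2^{-n},1]$.

In that basis, the coefficient matrix of $(f_{j,s},f'_j)$ is block triangular. One diagonal block is $1/2$ times the Kronecker product of the matrices of $\boldsymbol\phi^r$ and $\boldsymbol\beta$. The other is $\gamma_a/2$ times the matrix of $\boldsymbol\phi^{b+1}$. Thus
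$$
D(\boldsymbol\lambda)\ge4^{-n}\,D(\boldsymbol\phi^r)^a\,D(\boldsymbol\beta)^r\,D(\boldsymbol\phi^{b+1})\,\gamma_a^{\,b+1}.
$$

By (7), (8), and $L\le4a^2$, we have $-(b+1)\log\gamma_a\le r\,(a+O(\log2a))=O(n)$. Lemma 1, (7), and (9) then give
$$
-\log D(\boldsymbol\lambda)\le\frac{ra}2\log(ra)+\frac{b+1}2\log(b+1)+\Lambda+O(nE).
$$
Since $ra+b+1=n+1$, the first two terms add up to at most $\frac{n+1}2\log(n+1)$. Equations (3) and (7) finish the proof. $\square$

## Appendix D. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** The system property follows from (R3)–(R5). The polynomials $t^jT_r(t)^s$, for $0\le j<r$ and $0\le s<a$, have degrees $0,\dots,n$ and leading coefficients $2^{(r-1)s}$. In this basis the coefficient matrix of $\boldsymbol\lambda$ is $\boldsymbol A_\mu\otimes\boldsymbol A_{\rm Be}$. This proves the determinant formula, and shows that $\boldsymbol\lambda$ is a basis.

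Using (10) instead gives
$$
D(\boldsymbol\lambda)=D(\boldsymbol\mu)^a\,D(\boldsymbol B^{a-1})^r\,e^{O(n)}.
$$
The Bernstein basis of degree $d$ has $D(\boldsymbol B^d)=2^{-d^2}\prod_{k=0}^d\binom dk$. Stirling's formula gives
$$
-\log D(\boldsymbol B^{a-1})=\Big(\log2-\frac12\Big)a^2+\frac a2\log a+O(a).
$$
By Lemma 1, $-\log D(\boldsymbol\phi^r)=\frac r2\log r+O(r)$. Substitute these estimates into (3), and use $ra^2=n^2/r+O(n)$. $\square$

**Proof of Theorem 3.** Let $z=\cos(\theta+\mathrm i\tau)$ and $s=r\tau$. If $g\in\mathbb P_r$ and $|g|\le1$ on $[-1,1]$, apply Lemma 2 to $(1\pm g)/2$. It shows that $g(z)$ lies in the ellipse with foci $\pm1$ and semi-axes $\cosh s$ and $\sinh s$. For every real $\psi$, therefore,
$$
\operatorname{Re}\big(e^{-\mathrm i\psi}g(z)\big)\le\sqrt{\cos^2\psi+\sinh^2s}.
$$

Let $(u_j)$ be a column with $\sum_j|u_j|\le\kappa$ on $[-1,1]$. Apply the last inequality to $g=\kappa^{-1}\sum_j\pm u_j$, with signs chosen for the given $\psi$. This gives
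$$
\sum_j\big|\operatorname{Re}(e^{-\mathrm i\psi}u_j(z))\big|\le\kappa\sqrt{\cos^2\psi+\sinh^2s}.
$$
Every complex number $w$ satisfies $|w|=\frac12\int_0^\pi|\operatorname{Re}(e^{-\mathrm i\psi}w)|\,d\psi$. Integrating over $\psi$ yields
$$
\sum_j|u_j(z)|\le\kappa\,\mathcal E(s),\qquad
\mathcal E(s):=\frac12\int_0^\pi\sqrt{\cos^2\psi+\sinh^2s}\;d\psi.
$$

Dominated convergence gives $\mathcal E(s)=1+o(s)$ as $s\to0^+$. Fix $s>0$ with $\log\mathcal E(s)\le s/(8r)$, and put $\kappa_r=e^{s/(8r)}$. Since $L\le n$, we obtain $\log H(s/r)\le ns/(4r)$. Hence
$$
J(k)\ge\frac sr\Big(k-\frac n4\Big).
$$
Lemma 3, with $n$ blocks of size one, proves the theorem with $c_r=s/(4r)$. $\square$
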